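# Density Shaping by Two Layers of Adaptive Sigmoids: Universality and the Price of Conditioning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Baram and Roth estimate a density on $\mathbb R^n$ by maximizing the output entropy of one layer of $n$ sigmoidal units. We ask how far the method can be taken, for $n\ge2$, when every unit may have its own sigmoid. With one layer, the output entropy can fall short of its maximum by an arbitrarily large amount. With two layers of $n$ units, the shortfall, and hence the Kullback–Leibler divergence, can be made arbitrarily small for every density with finite entropy and a finite logarithmic moment. Only one of the $2n$ sigmoids, and none of the weights, needs to be fitted to the density. The price is ill-conditioning of the first weight matrix. If its condition number is at most $\kappa$, the worst shortfall over histograms with $K$ bins per axis is $\max\{0,(n-1)\log K-\log\kappa\}$, up to an additive $O(\log\log K)$ for fixed $n$. The lower bound assumes nothing about the steepness or the number of parameters of the sigmoids.

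## 1 Introduction

Baram and Roth [1] proposed passing a random vector through a square layer of sigmoids, maximizing the output entropy, and reading a density estimate off the Jacobian. The same criterion underlies infomax source separation [2]. They closed by suggesting that other sigmoids might fit the data better. Adaptive sigmoids and additional layers were later used in several algorithms (e.g., [3]–[6]), and such networks are now counted among the normalizing flows.

A single triangular map shapes a density exactly if arbitrary functions of several variables are allowed [7]. For networks made of linear maps and scalar monotone functions, the universality results known to us let the depth grow with the accuracy. Gaussianization converges weakly as the depth tends to infinity [8], [9], and the lack of a corresponding guarantee in divergence is pointed out in [10]. Flows of neural differential equations approximate in divergence under a tail condition [11], and in total variation [12], with a growing number of stages. Koehler, Mehta and Risteski [13] showed that three ill-conditioned affine couplings, which contain arbitrary multivariate functions, are universal in the Wasserstein distance. They singled out divergence as the harder problem. They also proved lower bounds for flows with few parameters and bounded Lipschitz constants.

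In this work we show that adding one layer to the network of [1], and freeing the sigmoids, already gives universality in divergence, for densities with finite entropy and a finite logarithmic moment. We then determine what this costs. In the worst case over histograms of resolution $K$, the second layer gains one bit of entropy for each doubling of the condition number of the first weight matrix, until that number reaches $K^{n-1}$. The total error in this law is $O(\log\log K)$ in fixed dimension.

The construction stores the index of an input cell in the digits of one scalar. This idea goes back to Kolmogorov [14]. Superposition with a specially built sigmoid appears in [15], and a lattice encoding is used in [13]. Our difficulty is that encoding does not suffice: the other $n-1$ outputs of an invertible network must become nearly independent of the encoding one. The lower bound combines sign pattern counting [16], [17] with an averaging argument familiar from universal coding [18]. Its new ingredient is a hyperplane arrangement in the space between the layers, which controls the Jacobian for all sigmoids at once.

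## 2 Density Shaping by Two Layers

Throughout, $n\ge2$, logarithms are natural, and $C$ denotes positive constants that depend only on $n$. A *sigmoid* is a continuously differentiable function on $\mathbb R$ with positive derivative and limits 0 and 1. A *network* is a map

$$y=G(u),\qquad u=WF(Ax),$$

where $A$ and $W$ are nonsingular $n\times n$ matrices, and $F$ and $G$ apply sigmoids $F_j$ and $G_j$ to the respective components. Thresholds are absorbed in the sigmoids. The spectral condition number of $A$ is $\kappa(A)=\|A\|\,\|A^{-1}\|$.

As in [1], the density $p$ of $x$ is estimated by $\hat p(x)=|\det(\partial y/\partial x)|$. The network is injective, so $\int_B\hat p$ is the volume of $y(B)$, which is at most 1. We say that $p$ has finite entropy if $E|\log p(x)|<\infty$. For such $p$, a change of variables gives

$$D:=-h(y)=E\left\{\log\frac{p(x)}{\hat p(x)}\right\}\ge0, \tag{1}$$

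where $h$ is differential entropy. We call $D$ the *deficit*. It is the divergence of the output from the uniform distribution on the unit cube. By Jensen's inequality $\int\hat p\ge e^{-D}$, and the divergence of $p$ from the normalized version of $\hat p$ is at most $D$. Our lower bounds concern the deficit itself, which is the criterion of [1].

**Theorem 1** *There is a sequence of matrices $A,W$ and $C^\infty$ sigmoids $F_1,\dots,F_n,G_1,\dots,G_{n-1}$, depending only on $n$, with the following property. For every density on $\mathbb R^n$ with finite entropy and $E\{\log(1+|x|)\}<\infty$, the infimum of $D$ over $C^\infty$ sigmoids $G_n$ tends to 0 along the sequence.*

The mutual information among the components of $u$ is at most $D$, and it does not involve $G$. Hence one fixed sequence of maps $x\mapsto WF(Ax)$ makes the components of every such random vector asymptotically independent. The theorem is derived in the appendix from the construction below.

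**The construction**

Fix integers $R\ge1$, $R_n\ge1$ and $\Lambda\ge3$, and put

$$R_1=\dots=R_{n-1}=R,\qquad N_j=\Lambda R_j\ \ (2\le j\le n),\qquad N_{n+1}=1,\qquad \eta=\frac1{\Lambda-1}.$$

Up to scaling, the first layer receives

$$z_1=R_1x_1,\qquad z_j=N_jz_{j-1}+R_jx_j .$$

Define integers $k_j$ and $m_j$ and remainders $r_j$ by

$$k_j=\lfloor z_j\rfloor,\qquad N_{j+1}(z_j-k_j)=m_j+r_j,\qquad 0\le m_j<N_{j+1},\quad 0\le r_j<1.$$

With $r_0=0$, let $d_j=\lfloor r_{j-1}+R_jx_j\rfloor$. Then

$$k_1=d_1,\qquad k_j=N_jk_{j-1}+m_{j-1}+d_j,\qquad |d_j-R_jx_j|<1. \tag{2}$$

The vector $d(x)\in\mathbb Z^n$ is a quantized version of $x$. Since $r_{j-1}$ depends only on $x_1,\dots,x_{j-1}$, Fubini's theorem shows that each level set of $d$ has volume $1/(R_1\cdots R_n)$.

Unit $j$ can almost recover $k_i$ for $i<j$. Indeed, for $x\in[0,1]^n$,

$$0\le\frac{z_j}{N_{i+1}\cdots N_j}-z_i=\sum_{l=i+1}^j\frac{R_lx_l}{N_{i+1}\cdots N_l}\le\sum_{l=i+1}^j\Lambda^{i-l}<\eta .$$

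Therefore the *carries*

$$c_{ij}=\left\lfloor\frac{z_j}{N_{i+1}\cdots N_j}\right\rfloor-k_i$$

are 0 or 1, and

$$c_{ij}=1\quad\text{only if}\quad z_i-k_i>1-\eta. \tag{3}$$

Let $\omega(c)=\prod_{i<j}\eta^{c_{ij}}(1-\eta)^{1-c_{ij}}$, which is a probability distribution on arrays of carries. Finally, choose

$$Q\ge\max\{64n^2,(\Lambda R)^2,(\Lambda R_n)^2\},\qquad \delta=4n/\sqrt Q\le 1/2,$$

and let $X$ be the set of $x$ for which $r_j>1-1/Q$ for some $j$.

**Lemma 1** *There are matrices $A,W$ and $C^\infty$ sigmoids $F_1,\dots,F_n,G_1,\dots,G_{n-1}$, depending only on $n,R,R_n,\Lambda,Q$, such that*

$$\kappa(A)\le2n(\Lambda R)^{n-1} \tag{4}$$

*and the following holds. For every probability distribution $q$ on $\mathbb Z^n$ there is a $C^\infty$ sigmoid $G_n$ for which*

$$\hat p(x)\ge e^{-6n\delta}\,\omega(c(x))^n\,R_1\cdots R_n\,q(d(x)),\qquad x\in[0,1]^n\setminus X, \tag{5}$$

$$\hat p(x)\ge Q^{-C}(1+|x|)^{-4n},\qquad x\in\mathbb R^n. \tag{6}$$

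**Proof** *First layer.* Put $M_n=L_n=1$ and, for $j=n-1,\dots,1$,

$$L_j=QM_{j+1},\qquad M_j=QL_j^2,\qquad b_j=M_j-N_{j+1}M_{j+1}.$$

We start with the discontinuous functions

$$f_j(v)=N_{j+1}v+(L_j-1)\lfloor N_{j+1}v\rfloor+\Big(\frac{M_j}{L_j}-L_jN_{j+1}\Big)\lfloor v\rfloor+\frac1{L_j}\sum_{i<j}b_i\Big\lfloor\frac v{N_{i+1}\cdots N_j}\Big\rfloor .$$

All the coefficients are nonnegative. Thus $f_j$ is $N_{j+1}v$ plus a nondecreasing step function whose jumps lie at multiples of $1/N_{j+1}$.

Let $x\in[0,1]^n$. Substituting $N_{j+1}z_j=N_{j+1}k_j+m_j+r_j$, we obtain

$$f_j(z_j)=L_jm_j+r_j+\frac1{L_j}\Big(M_jk_j+\sum_{i<j}b_ik_i\Big)+t_j(c),\qquad t_j(c)=\frac1{L_j}\sum_{i<j}b_ic_{ij}.$$

By (2),

$$M_jk_j+\sum_{i<j}b_ik_i=M_1k_1+\sum_{i=2}^jM_i(k_i-N_ik_{i-1})=\sum_{i\le j}M_id_i+\sum_{i<j}M_{i+1}m_i .$$

The quantities we wish to separate are

$$a_j=L_jm_j\quad(j<n),\qquad a_n=\sum_{i=1}^nM_id_i .$$

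Since $M_{i+1}m_i=a_i/Q$ and $m_n=0$, the preceding equations become

$$f(z)=(I+V)a+t(c)+r-\varepsilon. \tag{7}$$

Here $\varepsilon_j=L_j^{-1}\sum_{i>j}M_id_i$, and the nonzero entries of $V$ are

$$V_{jn}=\frac1{L_j}\quad(j<n),\qquad V_{ji}=\frac1{QL_j}\quad(i<j\le n).$$

On the unit cube $0\le d_i\le R_i$, so $|\varepsilon|_\infty\le n/\sqrt Q$. Also $\|V\|_\infty\le n/Q$.

*Second layer.* Take $W=(I+V)^{-1}$. Then

$$\|W\|_\infty\le2,\qquad \|W-I\|_\infty\le 2n/Q,\qquad |\det W|\ge(1+n/Q)^{-n}\ge e^{-n\delta}.$$

It follows that $|W(r-\varepsilon)-r|_\infty\le\delta$. By (7), the vector $u=Wf(z)$ satisfies

$$u_j-a_j-(Wt(c))_j\in[-\delta,1+\delta],\qquad j=1,\dots,n. \tag{8}$$

Let $\psi$ be a smooth, compactly supported density with $\psi\ge1/(1+3\delta)$ on $[-\delta,1+\delta]$. For $j<n$, let $\alpha_j$ be uniform on $\{L_jm:0\le m<N_{j+1}\}$. Let $\alpha_n=\sum_iM_id_i'$, where $d'$ has law $q$. Let $c'$ have law $\omega$, independently of these variables. Define $G_j$ as the distribution function of the smooth positive density

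$$g_j(v)=(1-\delta)\,E\big\{\psi\big(v-\alpha_j-(Wt(c'))_j\big)\big\}+\frac{\delta}{\pi(1+v^2)} .$$

Only $g_n$ depends on $q$. Keeping one term of each expectation and using (8), we get

$$\prod_{j=1}^ng_j(u_j)\ge\Big(\frac{1-\delta}{1+3\delta}\Big)^n\frac{\omega(c)^n\,q(d)}{N_2\cdots N_n}\ge e^{-5n\delta}\,\frac{\omega(c)^n\,q(d)}{N_2\cdots N_n}. \tag{9}$$

*Smoothing.* Replace the step part $\Phi_j$ of $f_j$ by $\int\Phi_j(v+w)\rho_j(w)\,dw$, where $\rho_j$ is a smooth density with compact support in $(0,1/(QN_{j+1}))$. The resulting function $\tilde f_j$ is smooth and satisfies $\tilde f_j'\ge N_{j+1}$. For $x\notin X$ we have $\tilde f_j(z_j)=f_j(z_j)$.

Choose a smooth bounded function $\chi$ with $1/(1+v^2)\le\chi'(v)\le1$ that is the identity on an interval containing 0 and all the values $\tilde f_j(z_j)$, $x\in[0,1]^n$. Use $\chi\circ\tilde f_j$ in the first layer. An affine change of its values makes it a sigmoid, and we absorb that change in $W$ and in the thresholds of $G$, leaving the map $x\mapsto y$ unchanged.

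The Jacobian determinant of $x\mapsto z$ is $R_1\cdots R_n$. On $[0,1]^n\setminus X$, the first layer contributes a factor of at least $N_2\cdots N_n$, and (9) still holds. Together with the bound on $\det W$, this proves (5).

All coefficients in the construction are at most $Q^C$. Hence $|\tilde f_j(z_j)|$ and $|u_j|$ are at most $Q^C(1+|x|)$ on all of $\mathbb R^n$. By the lower bound on $\chi'$ and the Cauchy term in $g_j$, each of the $2n$ scalar derivatives is at least $Q^{-C}(1+|x|)^{-2}$. This proves (6).

Finally,

$$\frac{z_j}{R_1N_2\cdots N_j}=\sum_{i\le j}(\Lambda R)^{1-i}x_i .$$

We take the right side as $(Ax)_j$ and absorb the scale in $F_j$. Then $A$ is the lower triangular matrix of ones times $\mathrm{diag}((\Lambda R)^{1-i})$. The first factor has norm at most $n$, and its inverse has norm at most 2. This gives (4) and completes the proof. ∎

**Example 1:** For $n=2$, in the absence of a carry,

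$$f_1=Q^2d_1+Qm_1+r_1,\qquad f_2=Q^3d_1+m_1+d_2+r_2 .$$

For large $Q$, the combination $f_1-f_2/Q$ is close to $Qm_1+r_1$, which involves only the fine digits of $x_1$. The combination $f_2-f_1/Q$ is close to $(Q^3-Q)d_1+d_2+r_2$, which identifies the cell $(d_1,d_2)$. Up to a common factor, these are the components of $u$. When the cells are small, the fine digits are nearly uniform whichever cell contains the input.

**Application to classification and forecasting**

Suppose that finitely many classes have prior probabilities $\pi_i$ and densities $p_i$ as in Theorem 1. The classifier of [1] uses $n$ units for each class. Here all classes can share $2n-1$ units, and each class needs one unit of its own. The rule that maximizes $\pi_i\hat p_i(x)$ exceeds the Bayes risk by at most

$$\sum_i\pi_i\int|p_i-\hat p_i|\le\sum_i\pi_i\sqrt{2D_i},$$

by Pinsker's inequality, with the missing mass of $\hat p_i$ placed at an extra point. The excess can therefore be made arbitrarily small.

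Similarly, normalizing $\hat p$ in $x_n$ gives a predictive density for $x_n$ given $x_1,\dots,x_{n-1}$. By the chain rule, the expected divergence of the true conditional density from it is at most $D$.

These statements concern representation. The sigmoid $G_n$ stores an $n$-dimensional histogram, so they do not avoid the statistical cost of high dimension.

## 3 Output Entropy and Conditioning

The matrix $A$ of Lemma 1 is nearly singular. We now show that this cannot be avoided, and that the exponent in (4) is the correct one.

Divide $[0,1]^n$ into $K^n$ equal open *cells*, where $K\ge3$. A *histogram* is a density on $[0,1]^n$ that is constant on each cell. For $\kappa\ge1$ define

$$\Delta(K,\kappa)=\sup_{\text{histograms}}\ \ \inf_{\text{networks with }\kappa(A)\le\kappa}D .$$

The matrix $W$ and the sigmoids are unrestricted. Write $\log^+v=\max\{0,\log v\}$.

**Theorem 2** *For all $K\ge3$ and $\kappa\ge1$,*

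$$\log^+\frac{K^{n-1}}\kappa-\log\log K-C\ \le\ \Delta(K,\kappa)\ \le\ \log^+\frac{K^{n-1}}\kappa+C .$$

*Moreover, for fixed $n$, $\Delta(K,\kappa)\to0$ whenever $\kappa/K^{n-1}\to\infty$.*

The proof occupies the next two subsections.

**The upper bound**

Let $p$ be a histogram and let $B$ be the cell containing $x$. Its discrete entropy is $H(B)=h(x)+n\log K$. Suppose that $2n(\Lambda R)^{n-1}\le\kappa$, and apply Lemma 1 with $q$ equal to the law of $d(x)$. Given $B$, the integer $d_j$ takes at most $R_j/K+3$ values, by (2). Hence

$$H(d)-\sum_j\log R_j-h(x)\le\sum_j\log(1+3K/R_j).$$

The remainder $r_j$ is the fractional part of an affine function of $x_j$ with positive integer slope. Thus $X\cap[0,1]^n$ has volume at most $n/Q$, and probability at most $nK^n/Q$. By (6), its contribution to $D$ is asymptotically at most zero as $Q\to\infty$. Using (5) elsewhere, and letting first $Q$ and then $R_n$ tend to infinity, we obtain

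$$\inf D\le(n-1)\log(1+3K/R)-nE\{\log\omega(c)\}. \tag{10}$$

If $\kappa\ge2n3^{n-1}$, take $\Lambda=3$ and the largest admissible $R$. Then $\omega$ is uniform and $R\ge\frac16(\kappa/2n)^{1/(n-1)}$, so (10) gives the asserted bound.

For smaller $\kappa$, take $A=W=I$ and let each $F_j$ be affine on $[0,1]$. Choose $G_j$ so that, on $[0,1]$, the derivative of $G_j\circ F_j$ is at least $1/2$ for $j<n$, and at least half the density of $x_n$ for $j=n$. Since $h(x_n)\le H(B)-\log K$,

$$D\le h(x_n)-h(x)+n\log2\le(n-1)\log K+n\log 2,$$

which suffices in this range.

For the last assertion of the theorem, take $R=\Lambda K$. Given $B$ and the other coordinates of $x$, the variable $z_i$ is uniform on an interval of integer length. By (3), each carry then has probability at most $\eta$, and (10) is at most $C\Lambda^{-1}\log\Lambda$. The constraint $2n(\Lambda^2K)^{n-1}\le\kappa$ allows $\Lambda\to\infty$ when $\kappa/K^{n-1}\to\infty$.

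**The lower bound**

The sigmoids range over an infinite-dimensional set. Nevertheless, the masses that networks assign to the cells are dominated by a short list of functions of bounded total mass.

**Lemma 2** *There is a finite family $\mathcal N$ of nonnegative functions on the cells, with*

$$\log|\mathcal N|\le C_0\,\kappa K\log(\kappa K),\qquad \sum_B\nu(B)\le(4e)^n\quad(\nu\in\mathcal N),$$

*such that every network with $\kappa(A)\le\kappa$ has some $\nu\in\mathcal N$ satisfying $\int_B\hat p\le\nu(B)$ for all cells $B$. The constant $C_0>0$ depends only on $n$.*

**Proof** Absorbing a scale in $F$, we may assume that $\|A\|=1$ and $\|A^{-1}\|\le\kappa$. Then $A$ maps the unit cube into $[-\sqrt n,\sqrt n]^n$. Put $\ell=\lceil2n\kappa K\rceil$. Divide $[-\sqrt n,\sqrt n]^n$ into $\ell^n$ equal open cubes $U$, and divide the output cube into $\ell^n$ equal open cubes $Y$. Define two incidence relations:

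$$B\sim U\ \text{ if }\ AB\cap U\ne\emptyset,\qquad U\sim Y\ \text{ if }\ F(U)\cap W^{-1}G^{-1}(Y)\neq\emptyset .$$

Let

$$\nu(B)=\ell^{-n}\,\#\{(U,Y):B\sim U\sim Y\},$$

and let $\mathcal N$ consist of all the functions obtained in this way. Up to a null set, $y(B)$ is covered by the cubes $Y$ counted in $\nu(B)$. Hence $\int_B\hat p\le\nu(B)$.

*Total mass.* Let $\zeta=F(Ax)$ denote the variable between the layers, and let $w_i^T$ be the rows of $W$. By monotonicity, the sets $F(U)$ are boxes bounded by $n(\ell+1)$ hyperplanes $\zeta_j=\beta_{jk}$. The sets $W^{-1}G^{-1}(Y)$ are bounded by $n(\ell-1)$ hyperplanes $w_i^T\zeta=\tau_{ik}$, where $\tau_{ik}=G_i^{-1}(k/\ell)$.

Each nonempty intersection $F(U)\cap W^{-1}G^{-1}(Y)$ is a region of the arrangement formed by these $2n\ell$ hyperplanes. Different pairs $(U,Y)$ give different regions. By the classical bound on the number of regions,

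$$\#\{(U,Y):U\sim Y\}\le\sum_{i=0}^n\binom{2n\ell}{i}\le(2e\ell)^n .$$

Each set $A^{-1}U$ has diameter at most $2n\kappa/\ell\le1/K$, so it meets at most $2^n$ cells. It follows that $\sum_B\nu(B)\le(4e)^n$.

*Cardinality.* The function $\nu$ is determined by at most $2\ell^{2n}$ incidences. These depend only on $A$, $W$, the $\beta_{jk}$ and the $\tau_{ik}$, which together are $2n^2+2n\ell\le3n\ell$ real parameters.

Each incidence states that a system of at most $4n$ strict linear inequalities in $n$ unknowns is solvable. Up to sign, the coefficients of the system are constants or parameters. Apply the Tarski–Seidenberg theorem to the general systems of this size. It shows that each incidence is determined by the signs of at most $C$ polynomials, of degree at most $C$, in the parameters.

Warren's theorem [16], in the form given in [17], states that $L$ real polynomials of degree at most $\gamma\ge1$ in $v\le L$ variables realize at most $(8e\gamma L/v)^v$ sign vectors in $\{-,0,+\}^L$. Repeating polynomials if necessary, we may apply it with $v\le 3n\ell$ and $L\le C\ell^{2n}$. This gives $\log|\mathcal N|\le C\ell\log\ell\le C_0\kappa K\log(\kappa K)$. ∎

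The lemma yields inputs whose entropy no such network can raise by more than a constant.

**Theorem 3** *Let $s$ be an integer with $C_0\kappa K\log(\kappa K)\le s\le K^n$. There is a union of $s$ cells such that, when $x$ is uniform on it, every network with $\kappa(A)\le\kappa$ satisfies*

$$h(y)\le h(x)+3n,\qquad\text{that is,}\qquad D\ge\log(K^n/s)-3n .$$

**Proof** Choose a set $S$ of $s$ cells uniformly at random. By Maclaurin's inequality, the average product of $s$ distinct members of a list of nonnegative numbers is at most the $s$-th power of the mean of the list. Hence, for each $\nu\in\mathcal N$,

$$E\Big\{\prod_{B\in S}K^n\nu(B)\Big\}\le\Big(\sum_B\nu(B)\Big)^s\le(4e)^{ns}.$$

Sum this over $\mathcal N$ and use $|\mathcal N|\le e^s$. We find a single set $S$ such that

$$\frac1s\sum_{B\in S}\log\big(K^n\nu(B)\big)\le1+n\log(4e)\le3n\qquad\text{for all }\nu\in\mathcal N .$$

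Let $x$ be uniform on the union of these cells, so that $h(x)=\log(s/K^n)$. Given a network, take its function $\nu$ from Lemma 2. Jensen's inequality within each cell gives

$$h(y)-h(x)=E\{\log\hat p(x)\}\le\frac1s\sum_{B\in S}\log\Big(K^n\int_B\hat p\Big)\le3n .\qquad ∎$$

We can now finish the proof of Theorem 2. Since $\Delta\ge0$, we may assume that $\kappa\le K^{n-1}$, so that $\log(\kappa K)\le n\log K$. Put $s=\lceil C_0n\kappa K\log K\rceil$. The inequality $\Delta\ge\log(K^n/s)-3n$ follows from Theorem 3 if $s\le K^n$, and it is trivial otherwise. This is the asserted lower bound. ∎

On the unit cube, a one-layer network with arbitrary nonsingular weights and arbitrary sigmoids is the special case in which $A=I$ and the $F_j$ are affine on $[0,1]$. Its worst deficit is therefore at least $(n-1)\log K-\log\log K-C$. Thus no choice of sigmoids makes the network of [1] universal, and the depth in Theorem 1 is minimal.

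The proof of Lemma 2 does not use the boundedness of the $F_j$. The lower bounds therefore also hold when the $F_j$ are increasing diffeomorphisms of $\mathbb R$, in which case $\hat p$ integrates to exactly 1.

**Example 2:** Large condition numbers are needed even for a single density, and Theorem 1 admits no rate in terms of $\kappa(A)$. Let $\kappa_1,\kappa_2,\dots\ge1$ be any sequence, however fast it grows. We construct a density on the unit cube, with finite entropy, for which

$$\kappa(A)\le\kappa_i\quad\text{implies}\quad D\ge2^{-i},\qquad i=1,2,\dots$$

Translations and scalar dilations of the input can be absorbed in $F$. Apply Theorem 3 inside the cube $S_i=(2^{-i},2^{1-i})^n$, with $K$ a sufficiently large power of 2. It gives a subset of relative volume $2^{-i-7n}$ whose uniform density $p_i$ satisfies

$$\int p_i\log(p_i/\hat p)\ge(i+7n)\log2-3n\ge i\log 2+2$$

whenever $\kappa(A)\le\kappa_i$. The density $p=\sum_i2^{-i}p_i$ equals $2^{n(i+7)}$ on the $i$-th subset, so it has finite entropy. The function $p\log(p/\hat p)-p+\hat p$ is nonnegative, and its integral is at most $D$. Integrating it over $S_i$ alone gives

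$$D\ge2^{-i}\Big(\int p_i\log(p_i/\hat p)-i\log2-1\Big)\ge2^{-i}.$$

## 4 Conclusion

In every dimension $n\ge2$, two layers of $n$ adaptive sigmoids are necessary and sufficient to bring the output entropy arbitrarily close to its maximum for all densities with finite entropy and a finite logarithmic moment. In the worst case over histograms, the benefit of the second layer is governed by the condition number of the first weight matrix. Neither more elaborate sigmoids nor the second weight matrix can substitute for it. We do not know whether the term $\log\log K$ in Theorem 2 can be removed.

## Appendix: Convergence of the Output Entropy

We prove Theorem 1. For a large integer $T$, apply Lemma 1 to the rescaled input $x'=(x+T\mathbf 1)/(2T)$, with

$$R=R_n=2T^2,\qquad\Lambda=T,\qquad Q=T^8 .$$

The rescaling is absorbed in $F$. This specifies everything except $G_n$, without reference to $p$.

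**A comparison density.** Let $\mu(x)=\prod_j1/(\pi(1+x_j^2))$, and use the same letter for the corresponding measure. The hypotheses make $p\log(p/\mu)$ integrable. Fix $\epsilon\in(0,1)$, and take continuous, compactly supported densities $\phi_k$ converging to $p$ almost everywhere. The functions

$$\log\frac{p}{(1-\epsilon)\phi_k+\epsilon\mu}$$

are bounded above by the $p$-integrable function $\log(p/(\epsilon\mu))$. By Fatou's lemma, the upper limit of their expectations is at most $-\log(1-\epsilon)$. Hence, for some $k$, the density $p_0=(1-\epsilon)\phi_k+\epsilon\mu$ satisfies

$$E\{\log(p/p_0)\}\le\epsilon-\log(1-\epsilon). \tag{11}$$

The function $\log p_0$ is continuous and equals the Lipschitz function $\log(\epsilon\mu)$ outside a compact set. It is therefore uniformly continuous and $p$-integrable. In Lemma 1, let $q(d)$ be the $p_0$-probability of the level set $\{x:d(x')=d\}$.

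**Ordinary inputs.** Let $\Omega_T$ be the set of $x$ for which $x'\notin[0,1]^n$, or $x'\in X$, or $c(x')\ne0$. In the variable $x$, the level sets of $d$ have volume $T^{-n}$, and by (2) their diameter is at most $2\sqrt n/T$. As $T\to\infty$ we have $\delta\to0$ and $\omega(0)\to1$. Hence (5) and the uniform continuity of $\log p_0$ give

$$\hat p(x)\ge e^{-6n\delta}\omega(0)^n\,T^nq(d(x'))\ge e^{-o(1)}p_0(x), \tag{12}$$

uniformly for $x\notin\Omega_T$.

**Exceptional inputs.** If $\xi$ is a standard Cauchy variable and $a\ge1$, the fractional part of $a\xi+b$ has density at most 2. Indeed, the sum of a unimodal density over a translate of the integers is at most 1 plus its maximum.

Both $z_j$ and $N_{j+1}z_j$ are affine in $x_j$ with slope at least 1. Conditioning on the other coordinates and using (3), we get

$$\mu(\Omega_T)\le\frac{2n}{\pi T}+\frac{2n}Q+2n\eta\le\frac CT .$$

Consequently, the integral over $\Omega_T$ of any fixed integrable function tends to 0. In particular, $\theta_T=\int_{\Omega_T}p\to0$. By Jensen's inequality,

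$$\theta_T\log\frac TC\le\theta_T\log\frac1{\mu(\Omega_T)}\le\int_{\Omega_T}p\log\frac p\mu+\theta_T\log\frac1{\theta_T},$$

so $\theta_T\log T\to0$. Now (6) gives

$$\int_{\Omega_T}p\log\frac p{\hat p}\le\int_{\Omega_T}p\,\big[\log p+C\log T+4n\log(1+|x|)\big]\longrightarrow0. \tag{13}$$

Combining (11), (12) and (13), we have

$$\limsup_{T\to\infty}\ \inf_{G_n}D\le\epsilon-\log(1-\epsilon).$$

Since $\epsilon$ is arbitrary and $D\ge0$, the theorem follows. ∎
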